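# Limits of the equivalence between Brownian motion ensembles for the transmission eigenvalues: Application to thick wires and to the detection of a constriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the total variation distance between the laws of the $J$ largest transmission eigenvalues of two disordered lines, both described by the DMPK equation with an arbitrary index $\beta\ge1$. The first line has Drude resistance $r$ and contains a defect of conductance $G$ with at most $G^2$ channels. The second is homogeneous and has $N\ge G$ channels. For $(\ln G)^{32}(r+1/r)\le J\le G^{1-\varepsilon}$, the distance is an explicit error function, up to $O(1/\ln G)$. As a first application, we find how far the equivalence between an $N$-channel wire and the thick wire extends. For $N^{-3/4+\varepsilon}\le r\le N^{1-\varepsilon}$, and with the best choice of the length of the thick wire, it holds for the $J$ largest eigenvalues jointly if and only if $J\ll(rN^6)^{1/7}$. As a second application, we consider a ballistic constriction of conductance $g^\alpha$ in a much wider metallic line of conductance $g$. For $\alpha>4/3$, no test on the $g^{1+o(1)}$ largest eigenvalues of one sample can distinguish it from a change of length. The exponent $4/3$ is optimal. We also construct barriers for which the corresponding exponent is arbitrarily close to one.

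## I. Introduction

The transmission eigenvalues $T_j$ of a quasi one-dimensional conductor perform a Brownian motion when its length increases. If the transfer matrix $M$ of each slice is isotropically distributed, this motion obeys the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [1,2]. Frahm and Pichard [3], who call it the $M$-Brownian motion ensemble, obtained all its correlation functions in the unitary case $\beta=2$. Their work leads to two questions on how different two such ensembles are.

The first question concerns thick wires. It is shown in Ref. [3] that the first two moments of the conductance of an $N$-channel wire tend, as $N\to\infty$, to those of the nonlinear $\sigma$-model [4]. Brouwer and Frahm [5] extended this equivalence to all correlation functions, for $\beta=1,2,4$. For $\beta=2$, Wang and Wolfs [6] have recently established the local limits of the correlation kernel, in the bulk and at both edges, from the metallic to the insulating regime. These results concern correlations of fixed order or local windows of the spectrum. They do not say how many eigenvalues can jointly be replaced by those of the thick wire. A question of this type was solved by Jiang [7] for the entries of a random orthogonal matrix.

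The second question is raised in Sec. V of Ref. [3]: can one tell whether a line transmits badly because of homogeneous disorder or because of a local constriction? Beenakker and Melsen [8] showed that a wire with an $n$-channel ballistic constriction has the statistics of a homogeneous $n$-channel wire. The width of the line must therefore be known, and we take it as given. They also calculated the mean shot noise, which provides one possible test. We know of no earlier bound which applies to all tests.

Both questions are about the total variation distance $\|P-Q\|=\sup_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$. Indeed, the two error probabilities of the best test between $P$ and $Q$ add up to $1-\|P-Q\|$. We calculate this distance for every $\beta\ge1$, in the range given by Eq. (2.5) below. At a fixed ratio of length to localization length, the equivalence with the thick wire holds for $o(N^{2/3})$ eigenvalues. Adjusting the length extends it to $o(N^{6/7})$ eigenvalues, and no adjustment does better.

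Section II defines the ensembles and states the result. Section III controls the spectrum along the characteristics of a Burgers equation. The noiseless equation is known from Refs. [9,10], and the use of characteristics to prove rigidity follows work on Dyson's Brownian motion [11]. Section IV bounds the distance from above by a coupling and from below by a linear statistic. The two applications are given in Secs. V and VI.

## II. $M$-Brownian motion ensemble for a line with a defect

### A. Parametrization, definition and Langevin equation

We write $T_j=\cosh^{-2}x_j$, with $0\le x_1\le x_2\le\cdots$. A wire with $N$ channels, length $L$ and mean free path $l$ has localization length $\xi=(\beta N+2-\beta)l$. As the final time of the Brownian motion we use its Drude resistance $r=\beta L/\xi$. For $\beta=2$, this is $4t$ in the notation of Ref. [3]. The DMPK equation is the Fokker–Planck equation of

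$$dx_j=\frac{dB_j}{\sqrt\beta}+A_j(x)\,ds,\qquad A_j=\frac{\coth2x_j}{\beta}+\frac12\sum_{k\ne j}\big[\coth(x_j-x_k)+\coth(x_j+x_k)\big], \tag{2.1}$$

where the $B_j$ are independent Brownian motions. For $\beta\ge1$ and any ordered initial condition, Eq. (2.1) has a unique strong solution, and $0<x_1<x_2<\cdots$ at all positive times (Ref. [12], Proposition 4.1 and the discussion following it).

A *defect* is an isotropic scatterer with prescribed nonzero transmission eigenvalues $T^0_1,\dots,T^0_n$. Its position in the line is irrelevant and its closed channels drop out [8]. The line is thus described by Eq. (2.1) with $n$ variables and $T_j(0)=T_j^0$. The defect has conductance $G=\sum T_j^0$ and Fano factor $F=G^{-1}\sum T_j^0(1-T_j^0)$.

We denote by $P_J(T^0,r)$ the law of $(x_1,\dots,x_J)$ at time $r$. The homogeneous wire has $N$ variables which all start at zero, and we denote its law by $P_J(N,r)$. The *thick wire* is

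$$P_J(\infty,r)=\lim_{N\to\infty}P_J(N,r-1/N). \tag{2.2}$$

We prove in Sec. IV D that this limit exists in total variation. Its identification with the $\sigma$-model [3,5] is not used in the proofs.

### B. Distance between two lines

For $|\mathrm{Im}\,u|<\pi/2$ we define

$$q(u,x)=\frac{\tanh(u-x)+\tanh(u+x)}2=\frac{\sinh2u}{\cosh2u+\cosh2x},\qquad H_s(u)=\sum_kq(u,x_k(s)). \tag{2.3}$$

For $u>0$, $H_s(u)$ is a smoothed number of $x_k$ below $u$.

Since $q=T\sinh u\cosh u/(1+T\sinh^2u)$, the odd function $H_0/G$ is bounded by an absolute constant on $|u|\le1/2$ and has derivative one at the origin. Hence $H_0$ has an odd analytic inverse $\psi$ on a disc $|w|\le c_0G$, where $c_0$ is an absolute constant. On this disc $|\psi|\le1/2$, $|G\psi'-1|\le1/2$, and

$$\psi(w)=\frac wG+\frac{1-3F}{3}\,\frac{w^3}{G^3}+O\!\left(\frac{|w|^5}{G^5}\right). \tag{2.4}$$

For the homogeneous wire, $\psi(w)=\mathrm{artanh}(w/N)$. We read this as zero when $N=\infty$.

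**Theorem.** *Fix $\beta\ge1$ and $0<\varepsilon<1$. There is a constant $C=C(\beta,\varepsilon)$ with the following property. Take a defect with $G\ge C$ and $n\le G^2$, a channel number $N$ with $G\le N\le\infty$, and $r,r'>0$. Assume that*

$$(\ln G)^{32}\,(r+1/r)\le J\le G^{1-\varepsilon}, \tag{2.5}$$

*and put*

$$D^2=\int_0^J\Big[(r-r')w+\psi(w)-\mathrm{artanh}\frac wN\Big]^2dw. \tag{2.6}$$

*Then*

$$\left|\ \|P_J(T^0,r)-P_J(N,r')\|-\mathrm{erf}\Big(D\sqrt{\beta/8r}\Big)\right|\le\frac C{\ln G}. \tag{2.7}$$

This is the distance one would obtain if the $x_j$ were independent Gaussian variables of variance $r/\beta$, centered at $rj+\psi(j)$. Such a picture is familiar in the localized limit $r\gg1$. Equation (2.7) also holds in the metallic regime $r\ll1$, where the $x_j$ are strongly correlated.

### C. Two comparison properties

**Lemma 1.** *(a) Let $x$ and $y$ solve Eq. (2.1) with the same $B_j$, where $x$ has at least as many variables as $y$. If $x_j\le y_j$ initially for all indices $j$ of $y$, this remains true at all times.*

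*(b) Let two solutions with the same number of variables start from strictly ordered positive configurations at Euclidean distance $d$. The distance between their laws at time $s$ is at most $\mathrm{erf}(d\sqrt{\beta/8s})$.*

*Proof.* The drift is the gradient of the concave function

$$\frac1{2\beta}\sum_j\ln\sinh2x_j+\frac12\sum_{j>k}\ln[\sinh(x_j-x_k)\sinh(x_j+x_k)].$$

Its Jacobian is therefore negative semidefinite. The off-diagonal entries $\frac12[\sinh^{-2}(x_j-x_k)-\sinh^{-2}(x_j+x_k)]$ are nonnegative. Moreover, a variable $x_k>x_j$ contributes negatively to $A_j$.

In (a), the vector $v_j=x_j-y_j$ thus satisfies $\dot v\le\mathcal Av$ componentwise, where $\mathcal A$ is an average of such Jacobians. Consequently $\frac d{ds}|v_+|^2\le2v_+\cdot\mathcal Av_+\le0$.

For (b) we use the reflection coupling of Lindvall and Rogers [13]. By concavity, the distance between the two solutions is at most $d+2\beta^{-1/2}W_s$ until they meet, where $W$ is a Brownian motion. The stated error function is the probability that this process has not reached zero. ∎

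By (a), the $x_j$ of a homogeneous wire increase stochastically with its length.

## III. Evolution of the spectrum along characteristics

### A. Scales and stochastic Burgers equation

In Secs. III and IV, $G$ is large and Eq. (2.5) holds. Constants depend only on $\beta$ and $\varepsilon$. A line is *admissible* if its initial conductance is at least $G$ and its number $n$ of variables is at most $G^2$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(G^{-k})$ for every fixed $k$. We put

$$\Lambda=(\ln G)^2,\qquad s_0=\frac{\Lambda^5(1+r)}J,\qquad K=J+\lceil J/\Lambda^2\rceil. \tag{3.1}$$

Equation (2.5) gives $1/G\le r\le G$ and

$$s_0\le\frac{2\min(1,r)}{\Lambda^{11}},\qquad\frac{1+r}{\sqrt J}\le\frac{2\sqrt r}{\Lambda^8},\qquad\frac1{Gs_0}\le G^{-\varepsilon}. \tag{3.2}$$

Let $\gamma=2/\beta-1$, so that $|\gamma|\le1$, and write $q_k=q(u,x_k)$. We show in the Appendix that

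$$dH=-\Big[H\,\partial_uH+\gamma\sum_kq_k\,\partial_uq_k\Big]ds+\beta^{-1/2}\sum_k\partial_xq_k\,dB_k. \tag{3.3}$$

The characteristics of the first term are

$$u_s(w)=sw+\psi(w). \tag{3.4}$$

For an admissible line, $s\ge s_0/2$ and $|w|\le6J$, we have $u_s'(w)=s[1+O(G^{-\varepsilon})]$. Hence $u_s$ has an odd analytic inverse $w_s$ on $|u|\le5Js$, with

$$w_s'(u)=s^{-1}[1+O(G^{-\varepsilon})],\qquad\partial_sw_s+w_s\,\partial_uw_s=0. \tag{3.5}$$

### B. Stability of a characteristic

**Lemma 2.** *For an admissible line, let $u_s=u_0+sw$ with $w=H_0(u_0)$, for $0\le s\le s_1\le2G$. Assume that $b_s=\mathrm{Im}\,u_s\in[0,\pi/2)$, and put $\mu_s=\sin b_s/\cos^2b_s$. If*

$$\cos b_{s_1}\ge G^{-2},\qquad\int_0^{s_1}\mu_s\,ds\le\Lambda^{-2}, \tag{3.6}$$

*then w.o.p. $|H_s(u_s)-w|\le\Lambda/\cos b_s$ for all $s\le s_1$.*

*Proof.* For $u=a+ib$, let $S=\frac12\sum_{k,\pm}|\cosh(u\pm x_k)|^{-2}$. We have $|\cosh u|^2=\sinh^2a+\cos^2b$, $|\arg\cosh u|\le b$ and $|\tanh u|\le1/\cos b$. It follows that

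$$\mathrm{Im}\,H=S\sin b\cos b,\quad\mathrm{Re}\,\partial_uH\ge S\cos2b,\quad\sum_k|q_k\partial_uq_k|\le\frac S{\cos b},\quad\sum_k|\partial_xq_k|^2\le\frac S{\cos^2b}. \tag{3.7}$$

In particular, $\dot b=\mathrm{Im}\,w\ge0$. By Eq. (3.3), $Y=(H_s(u_s)-w)\cos b_s$ satisfies

$$dY=-(\partial_uH+\tan b\ \mathrm{Im}\,w)\,Y\,ds+V\,ds+d\mathcal M.$$

Here $|V|\le S$, and the quadratic variation of the martingale $\mathcal M$ grows at rate at most $S$. Inserting $\mathrm{Im}\,w=S\sin b\cos b-\mathrm{Im}\,Y/\cos b$, we find

$$\mathrm{Re}\,(\partial_uH+\tan b\ \mathrm{Im}\,w)\ge S\cos^2b-\mu|Y|.$$

Put $R=(1+|Y|^2)^{1/2}$. The gradient and the Hessian of $e^R$ have norm at most $e^R$. The drift of $e^R$ is therefore at most

$$e^RS\,[2-(R-1)\cos^2b]+e^R\mu R^2.$$

If $b\le\pi/4$, then $S\le2n$ and the bracket is negative for $R>5$, so the first term is at most $Cn$. If $b>\pi/4$, the first relation in Eq. (3.7) gives $S\le\frac d{ds}\ln\tan b+2\mu R$.

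Until $R$ reaches $\Lambda$, the drift is thus at most $Cn+\omega_se^R$, where $\omega_s\ge0$ is deterministic and $\int\omega_s\,ds\le5+4\ln G$. By optional stopping, $R$ reaches $\Lambda$ with probability at most $CG^4(1+ns_1)e^{-\Lambda}$. ∎

For real $w$, the conditions (3.6) hold automatically. We apply the lemma to integer $w$ and use that $H_s$ increases on the real axis. This gives, w.o.p.,

$$|H_s(u_s(w))-w|\le2\Lambda\qquad(0\le s\le2r,\ \ 0\le w\le4J). \tag{3.8}$$

For $a\ge0$ we have $\max(0,\tanh(a-x))\le q(a,x)\le\min(1,e^{2(a-x)})$. On the event (3.8), it follows that

$$u_s(j-3\Lambda)-\Lambda\le x_j(s)\le u_s(j+3\Lambda)+\Lambda\qquad(s\le2r,\ \ j\le3J). \tag{3.9}$$

### C. Rigidity of the spectrum of a short line

At time $s_0$ we need the positions with a much better accuracy. For $0\le a\le4Js$, define

$$\nu_s(a)=\frac2\pi\int_0^{\pi/2}\mathrm{Re}\,w_s(a+ib)\,db. \tag{3.10}$$

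Then $\nu_s(0)=0$ and $\nu_s'=s^{-1}[1+O(G^{-\varepsilon})]$.

**Lemma 3.** *For an admissible line and a given $s\in[s_0/2,2s_0]$, w.o.p. $x_j(s)\le3Js$ and $\nu_s(x_j(s))=j+O(\Lambda^2)$ for all $j\le2J$.*

*Proof.* Put $\eta=10\Lambda^2s$ and $b_*=\pi/2-\eta$. Take $u=a+ib$ with $0\le a\le3Js$ and $0\le b\le b_*$, and let $w=w_s(u)$. Then $\mathrm{Im}\,w\ge b/2s$, and $\mathrm{Im}\,\psi(w)\ge0$ because $\mathrm{Re}\,\psi'>0$.

For the characteristic ending at $u$, the integral in Eq. (3.6) is at most $2s$ if $b\le\pi/4$. Otherwise it is at most $(\mathrm{Im}\,w\,\cos b)^{-1}\le6s/\eta$. Lemma 2 applies in both cases. Using it on a grid of mesh $G^{-10}$, together with $|\partial_uH|\le n/\cos^2b$, we obtain w.o.p.

$$|H_s(u)-w_s(u)|\le2\Lambda/\cos b \tag{3.11}$$

on the whole rectangle.

For real $y\neq0$, we have $\int_0^{\pi/2}\mathrm{Re}\tanh(y+ib)\,db=\frac\pi2\,\mathrm{sgn}\,y$. Hence, if $a$ differs from all the $x_k$,

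$$\#\{k:x_k\le a\}=\frac2\pi\int_0^{\pi/2}\mathrm{Re}\,H_s(a+ib)\,db. \tag{3.12}$$

On $[0,b_*]$, replacing $H_s$ by $w_s$ costs $O(\Lambda\ln G)$. On the remaining interval we use

$$\left|\int_{b_*}^{\pi/2}\mathrm{Re}\tanh(y+ib)\,db-\eta\,\mathrm{Re}\tanh(y+ib_*)\right|\le\frac{C\eta^2}{|\cosh(y+ib_*)|^2}.$$

To check this, write $\mathrm{Re}\tanh(y+ib)=\sinh y\cosh y/(\sinh^2y+\cos^2b)$. For $|y|\le\eta$, both terms on the left are bounded. For $|y|>\eta$, the integrand varies by at most $\eta^2|\coth y|/|\cosh(y+ib_*)|^2$, and $\eta|\coth y|\le C$.

Summed over the eigenvalues, these errors give $C\eta^2S(a+ib_*)$. By Eqs. (3.7) and (3.11), this is $O(\eta/s)=O(\Lambda^2)$. Finally, $\eta H_s(a+ib_*)$ differs from $\int_{b_*}^{\pi/2}w_s(a+ib)\,db$ by $O(\Lambda+\eta^2/s)$.

The counting function (3.12) therefore equals $\nu_s(a)+O(\Lambda^2)$ on $[0,3Js]$, which proves the lemma. ∎

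## IV. Calculation of the distance

### A. Decoupling of the weakly transmitting channels

We first show that after time $s_0$, the channels beyond $K$ have a negligible influence on the first $J$ channels. This plays the role of the finite speed of propagation estimates for Dyson's Brownian motion [14].

**Lemma 4.** *Take an admissible line $x$, $s_1\in[s_0/2,2s_0]$ and $r_1\in[r/2,2r]$. Let $y$ solve Eq. (2.1) with $K$ variables, starting at time $s_1$ from $x_1(s_1),\dots,x_K(s_1)$. At time $r_1$, the laws of the first $J$ variables of $x$ and $y$ are at distance $O(G^{-k})$ for every fixed $k$.*

*Proof.* We use the same $B_j$ for both processes and set $y_j=\infty$ for $j>K$. Then $x_j\le y_j$ by Lemma 1(a). Let $H^y$ be the function (2.3) for $y$. For $a>0$,

$$E_s(a)=H_s(a)-H^y_s(a)=\sum_j\int_{x_j}^{y_j}p(a,x)\,dx\ge0,\qquad p=-\partial_xq=\frac{2\sinh2a\,\sinh2x}{(\cosh2a+\cosh2x)^2}.$$

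Along a real characteristic $a=u_s(w)$, Eq. (3.3) shows that $E$ has drift

$$(w-H)\,\partial_aE-E\,\partial_aH^y-\gamma\sum_j\int_{x_j}^{y_j}(p\,\partial_aq+q\,\partial_ap)\,dx.$$

Here $q$ and $\partial_aq$ lie in $[0,1]$, and $|\partial_a\ln p|=|2\coth2a-4q|\le4+1/a$. As long as Eq. (3.8) holds, the drift is thus at most $C\Lambda(1+1/a)E$.

Put $\theta=e^{-\Lambda}$, $r_2=r_1-\theta$ and $X=\lceil u_{r_2}(J+3\Lambda)+\Lambda\rceil$. For an integer $i\in[1,X+1]$, take $w=w_{r_2}(i)$. Since $Jr\ge\Lambda^{16}$, we have $1/3r\le w\le(J+K)/2$. In particular $u_s(w)\ge s/3r$, so the growth factor between $s_1$ and $r_2$ is at most $\exp(C\Lambda^2r)$.

On the other hand, Eq. (3.9) for $x_{K+1}$ bounds the initial value of $E$ by $n\exp[-\Lambda^3(1+r)/3]$. We stop the process when Eq. (3.8) first fails and apply Markov's inequality. This gives w.o.p. $E_{r_2}(i)\le e^{-3\Lambda}$ for all such $i$.

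Since $p(i,x)\ge c\min(x,1)$ for $|x-i|\le2$, we obtain w.o.p., at time $r_2$,

$$x_J\le X,\qquad0\le y_j-x_j\le e^{-\Lambda}\quad\text{whenever }x_j\le X+1. \tag{4.1}$$

The last time interval, of length $\theta$, converts this into a bound in total variation. Condition on configurations satisfying Eq. (4.1). There is an interval of length $1/3n$ in $(X,X+1)$ which contains no point of $x$ or $y$. Both configurations have the same number $m\ge J$ of points to its left.

Let $z$ be either process. We have $(t-t_0)\coth t\le1+|t-t_0|$ for $t,t_0>0$. Applied to $2z_j$ and $z_j\pm z_k$, this bounds the drift of $|z(s)-z(r_2)|^2$ by $Cn^2$, as long as this quantity is below one. Hence $z$ moves by less than $1/12n$ during the time $\theta$, except with probability $Cn^4\theta$.

Until it has moved that far, the outer variables add a drift of at most $Cn^2$ to each of the $m$ inner ones. By Girsanov's theorem and Pinsker's inequality, removing this drift changes the law by at most $C(n^5\theta)^{1/2}$. We are left with two solutions of Eq. (2.1) with $m$ variables. By Lemma 1(b), their laws are at distance at most $C\sqrt n\,e^{-\Lambda}\theta^{-1/2}$. ∎

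### B. Upper bound by coupling

In this subsection and the next, we compare two admissible lines at times $r$ and $r'=r+\Delta$, where

$$|\Delta|\le2\Delta_0,\qquad\Delta_0=s_0/\Lambda^3. \tag{4.2}$$

A tilde marks the second line. The difference

$$\delta(w)=u_s(w)-\tilde u_{s+\Delta}(w)=\psi(w)-\tilde\psi(w)-\Delta w$$

does not depend on $s$. We put $D^2=\int_0^J\delta^2dw$, as in Eq. (2.6), and $\bar\delta=(D+\sqrt r)/\sqrt J$.

The function $\psi-\tilde\psi$ is bounded on $|w|\le c_0G$. On $|w|\le12J$, $\delta$ therefore differs from its Taylor polynomial of degree $\lceil3/\varepsilon\rceil$ by $O(G^{-3})=O(\bar\delta)$. All norms on polynomials of fixed degree are equivalent, and with Cauchy's estimate we get

$$|\delta|\le C\bar\delta,\qquad|\delta'|\le C\bar\delta/J\qquad(|w|\le6J). \tag{4.3}$$

For $s\ge s_0$ we have $\tilde u'_{s+\Delta}=s[1+O(\Lambda^{-3})]$. Hence, for $|u|\le4Js$,

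$$\tilde w_{s+\Delta}(u)-w_s(u)=\frac{\delta(w_s(u))}s\,[1+O(\Lambda^{-3})]. \tag{4.4}$$

Consider $x_j=x_j(s_0)$ and $\tilde x_j=\tilde x_j(s_0+\Delta)$ for $j\le K$, on the events of Lemma 3. For $0\le b\le\pi/2$, we have

$$w_{s_0}(x_j+ib)=j+O(\Lambda^2+1/s_0)=j+O(J\Lambda^{-5}).$$

Equations (3.10), (4.3) and (4.4) then give

$$\tilde\nu_{s_0+\Delta}(x_j)-\nu_{s_0}(x_j)=\big[\delta(j)+O(\bar\delta\Lambda^{-3})\big]/s_0.$$

By Lemma 3, $\tilde\nu_{s_0+\Delta}(\tilde x_j)=\nu_{s_0}(x_j)+O(\Lambda^2)$. By Eq. (3.2), $\Lambda^2s_0\le2\bar\delta/\Lambda$. We conclude that $x_j-\tilde x_j=\delta(j)+O(\bar\delta/\Lambda)$. Since $\sum_{j\le K}\delta(j)^2\le D^2+C\bar\delta^2J/\Lambda^2$, we have w.o.p.

$$\Big[\sum_{j\le K}(x_j-\tilde x_j)^2\Big]^{1/2}\le D+C\,\frac{D+\sqrt r}\Lambda. \tag{4.5}$$

By Lemma 4, we may now continue both lines with their first $K$ variables only. Both have the time $r-s_0=r[1+O(\Lambda^{-11})]$ left. We apply Lemma 1(b) conditionally on the two starting configurations and obtain

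$$\|P_J-\tilde P_J\|\le\mathrm{erf}\big(D\sqrt{\beta/8r}\big)+C/\Lambda. \tag{4.6}$$

### C. Lower bound from a linear statistic

The opposite inequality rests on the fact that, on large scales, $H_s-w_s$ fluctuates as a white noise.

**Lemma 5.** *Let $f$ be an odd $C^1$ function supported in $[-J,J]$, with*

$$|f|\le C\Lambda J^{-1/2},\qquad|f'|\le C\Lambda^3J^{-3/2},\qquad\int_0^Jf^2dw=1+O(1/\Lambda). \tag{4.7}$$

*For an admissible line and $r_1\in[r/2,2r]$, the distribution function of*

$$\int_0^\infty f(w_{r_1}(a))\,\big[H_{r_1}(a)-w_{r_1}(a)+\gamma/2\big]\,da$$

*differs uniformly by $O(\Lambda^{-1/2})$ from that of a centered Gaussian variable of variance $r_1/\beta$.*

*Proof.* For $s_0\le s\le r_1$, let $h=f\circ w_s$, extended by zero for $|a|\ge u_s(J)$, and let $\zeta=H_s-w_s$. By Eq. (3.5), $\partial_sh+w_s\partial_ah=0$. Equation (3.3) and an integration by parts give

$$d\int_0^\infty h\zeta\,da=\Big[\frac12\int_0^\infty\zeta^2\,\partial_ah\,da-\gamma\int_0^\infty h\sum_kq_k\partial_aq_k\,da\Big]ds+d\mathcal M.$$

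The martingale term is $d\mathcal M=-\beta^{-1/2}\sum_k(h*\phi)(x_k)\,dB_k$, where $\phi(a)=1/(2\cosh^2a)$ is a probability density.

We work on the event (3.8), where $|\zeta|\le2\Lambda$ on the support of $h$. Note that

$$\int|\partial_ah|\,da\le C\Lambda^3J^{-1/2},\qquad\sup|\partial_ah|\le C\Lambda^3J^{-3/2}/s.$$

We write $q\,\partial_aq=\frac12\partial_aq-\frac12\partial_a[q(1-q)]$. The second form of $q$ in Eq. (2.3) shows that $0\le q(1-q)\le\frac12\partial_aq$ for $a\ge0$. After another integration by parts, the drift becomes

$$-\frac\gamma2\int_0^Jf\,dw+O\big(\Lambda^5J^{-1/2}+\Lambda^3J^{-1/2}/s\big).$$

By Eq. (3.2), each of the following is $O(\sqrt r/\Lambda)$:

- the time integral of the error term;
- the initial value of $\int h\zeta\,da$, which is $O(\Lambda^2s_0\sqrt J)$;
- the difference between $(r_1-s_0)\int_0^Jf\,dw$ and $\int_0^\infty f(w_{r_1}(a))\,da=\int_0^J(r_1+\psi')f\,dw$.

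The variable in the lemma therefore equals $\mathcal M_{r_1}-\mathcal M_{s_0}+O(\sqrt r/\Lambda)$.

For the quadratic variation, we first note that

$$\sum_k(h^2*\phi)(x_k)=\int_0^\infty h^2\,\partial_aH\,da=\int_0^Jf^2dw-\int_0^\infty\zeta\,\partial_a(h^2)\,da=1+O(1/\Lambda).$$

Next, $0\le h^2*\phi-(h*\phi)^2\le C\sup|\partial_ah|^2$. Summed over $k\le2J$, this is at most $C\Lambda^6/(Js)^2\le C\Lambda^{-4}$. By Eq. (3.9), the other $x_k$ lie at least $\Lambda$ beyond the support of $h$, and they contribute $O(n\Lambda^2e^{-2\Lambda})$.

The total quadratic variation thus lies w.o.p. in a deterministic interval $[t_-,t_+]$ of length $O(r/\Lambda)$ around $r_1/\beta$. Write the martingale as a time-changed Brownian motion $W$. The oscillation of $W$ on $[t_-,t_+]$ is independent of $W(t_-)$ and has mean $O(\sqrt{r/\Lambda})$. Since the density of $W(t_-)$ is $O(r^{-1/2})$, the lemma follows. ∎

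We return to the two lines, and claim that

$$\|P_J-\tilde P_J\|\ge\mathrm{erf}\big(D\sqrt{\beta/8r}\big)-C\Lambda^{-1/2}. \tag{4.8}$$

This is trivial if $D<\sqrt{r/\Lambda}$. Otherwise $\bar\delta\le2D\sqrt{\Lambda/J}$. Let $\chi$ be an even smooth cutoff with values in $[0,1]$ and $|\chi'|\le C\Lambda^2/J$. We take it equal to one for $|w|\le J(1-2\Lambda^{-2})$ and to zero for $|w|\ge J(1-\Lambda^{-2})$. By Eq. (4.3), $f=\chi\delta/D$ satisfies Eq. (4.7). With $h=f\circ w_r$, our statistic is

$$Z=\sum_{k\le J}\int_0^\infty h(a)\,q(a,x_k)\,da. \tag{4.9}$$

We can also write $h=\tilde f\circ\tilde w_{r'}$. The map $w_r\circ\tilde u_{r'}$ has derivative $1+O(\Lambda^{-3})$. Hence $\tilde f$ satisfies Eq. (4.7) too, and it vanishes beyond $J(1-\frac12\Lambda^{-2})$.

For both lines, Eq. (3.9) places the $x_k$ with $k>J$ at least $\Lambda$ beyond the support of $h$. Thus $Z=\int_0^\infty hH\,da+O(e^{-\Lambda})$ w.o.p. By Lemma 5, the two distribution functions of $Z$ are Gaussian with variance $r/\beta$, up to $O(\Lambda^{-1/2})$. By Eq. (4.4), the center for the second line exceeds that for the first by

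$$\int_0^\infty h\,(\tilde w_{r'}-w_r)\,da=\frac{1+O(\Lambda^{-3})}D\int_0^J\chi\,\delta^2dw=D\,[1+O(1/\Lambda)].$$

The event that $Z$ exceeds the midpoint of the two centers proves Eq. (4.8).

### D. Thick wire limit and arbitrary lengths

Let $N_1$ be large, $N_1\le N_2\le N_1^2$, $J\le\sqrt{N_1}$ and $(\ln N_1)^{33}(\tau+1/\tau)\le\sqrt{N_1}$. We compare the homogeneous wires $(N_i,\tau-1/N_i)$, $i=1,2$. To do so, we apply Eq. (4.6) to their first $\lfloor\sqrt{N_1}\rfloor$ variables, with $G=N_1$ and $\varepsilon=1/2$.

The linear term of $\delta$ cancels, so $D^2/\tau=O(N_1^{-2})$, and the distance is $O((\ln N_1)^{-2})$. These errors are summable along $N_1,N_1^2,N_1^4,\dots$. The limit (2.2) therefore exists, and

$$\|P_J(N,\tau-1/N)-P_J(N_1,\tau-1/N_1)\|\le C(\ln N_1)^{-2}\qquad(N_1\le N\le\infty). \tag{4.10}$$

We can now complete the proof of the Theorem. Suppose first that $|r'-r|\le\Delta_0$. If $N\le G^2$, both lines are admissible, and Eqs. (4.6) and (4.8) give Eq. (2.7). If $N>G^2$, we use Eq. (4.10) with $\tau=r'+1/N$ to replace the second line by one with $N_1=\lfloor G^2\rfloor$ channels. This preserves Eq. (4.2) and changes $D$ by only $O(J^{7/2}G^{-6})=O(\sqrt r/\Lambda)$.

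Suppose now that $|r'-r|\ge\Delta_0$. Since $\Delta_0\gg1/G$, the term $(r-r')w$ dominates in Eq. (2.6). Hence $D\ge\frac12\Delta_0J^{3/2}\ge\Lambda\sqrt r$, and we must show that the distance is $1-O(1/\ln G)$.

At $r'=r\pm\Delta_0$, the test (4.9) separates the two lines up to this error. At $r'=r+\Delta_0$ we have $h\le0$ on the positive axis, so $Z$ increases with each $x_k$. By Lemma 1(a), a further increase of $r'$ makes $Z$ stochastically larger, and the same test still works. At $r'=r-\Delta_0$ we have $h\ge0$, and the same argument covers all smaller $r'$. This monotonicity passes to the limit (2.2). The Theorem is proved. ∎

## V. Application to the equivalence with the thick wire

We now choose the length of the homogeneous wire in the best possible way. Since $\min_c\int_0^J(w^3-cw)^2dw=4J^7/175$, Eq. (2.4) gives

$$\min_{r'}\,D\sqrt{\frac\beta{8r}}=\sqrt{\frac{\beta J^7}{3150\,r\,G^6}}\ \Big[|\kappa|+O(J^2/G^2)\Big],\qquad\kappa=1-3F-\frac{G^3}{N^3}. \tag{5.1}$$

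An $N$-channel wire is itself a line with a defect, for which $G=N$ and $F=0$. We compare it with the thick wire, so that $\kappa=1$.

**Corollary 1.** *Fix $\beta\ge1$ and $0<\varepsilon<1/2$. Uniformly for $N^{-3/4+\varepsilon}\le r\le N^{1-\varepsilon}$ and $1\le J\le N$,*

$$\inf_{r'>0}\|P_J(N,r)-P_J(\infty,r')\|=\mathrm{erf}\sqrt{\frac{\beta J^7}{3150\,r\,N^6}}+O\!\left(\frac1{\ln N}\right). \tag{5.2}$$

*Proof.* Let $J_c=(rN^6)^{1/7}$. Then $J_cr\ge N^{8\varepsilon/7}$, $J_c/r\ge N^{6\varepsilon/7}$ and $J_c\le N^{1-\varepsilon/7}$. The Theorem, with $\varepsilon/14$ in place of $\varepsilon$, thus applies when $N^{-\varepsilon/14}\le J/J_c\le N^{\varepsilon/14}$. At the two ends of this range, the distance is $O(1/\ln N)$ and $1-O(1/\ln N)$ respectively. The distance increases with $J$, which covers the remaining values. ∎

The same argument without adjustment of the length gives, for fixed $r$ and all $J\le N$,

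$$\|P_J(N,r)-P_J(\infty,r)\|=\mathrm{erf}\sqrt{\frac{\beta J^3}{24\,rN^2}}+O\!\left(\frac1{\ln N}\right). \tag{5.3}$$

In particular, the shift $1/N$ in Eq. (2.2) does not affect the limit. At fixed $L/\xi$, the convergence found in Ref. [3] for two conductance moments thus holds for all events which involve the $o(N^{2/3})$ largest eigenvalues. Taking $r'=r+1/N$, which adds the contact resistance, extends it to $o(N^{6/7})$ eigenvalues. For $J\gg N^{6/7}$, the finite wire is asymptotically singular with respect to thick wires of every length.

## VI. Local versus homogeneous deterioration of a metallic line

Consider a line with a known channel number $N$, Drude conductance $g=1/r\to\infty$, and a defect with $n\le\min(N,G^2)$. We assume that

$$G=g^\alpha\ \text{ with fixed }\alpha>1,\qquad g(\ln g)^{33}\le J\le g^{1+o(1)}. \tag{6.1}$$

By Eq. (3.9), the unobserved eigenvalues of this line are w.o.p. smaller than any power of $1/g$. Condition (2.5) holds, and $J^7/rG^6=g^{8-6\alpha+o(1)}$. The Theorem and Eq. (5.1) give the following result.

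**Corollary 2.** *Under these assumptions, $\inf_{r'}\|P_J(T^0,r)-P_J(N,r')\|$ tends to zero if $\alpha>4/3$. It tends to one if $\alpha<4/3$ and $|\kappa|$ is bounded away from zero.*

The first statement also holds for any smaller $J$. The condition on $\kappa$ is satisfied by a ballistic constriction ($F=0$) with $G\le N/2$, and by a tunnel barrier ($F\to1$).

According to Ref. [8], a ballistic constriction with $G\gg g$ lowers the mean shot noise by about $g^4/3G^3$ relative to one third of the conductance. This shift is of order one at $\alpha=4/3$. Corollary 2 shows that beyond this exponent, no function of the observed eigenvalues of one sample can distinguish the defect from a change of length.

The condition on $\kappa$ cannot be dropped.

**Corollary 3.** *For each integer $m\ge1$, there are defects with $G\to\infty$ and $n=O(G)$ such that, under Eq. (6.1), $\inf_{r'}\|P_J(T^0,r)-P_J(\infty,r')\|\to0$ whenever $\alpha>1+1/(2m+1)$.*

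*Proof.* The coefficient of $u^{2i-1}$ in $q$ is a polynomial of degree $i$ in $T$ without constant term. Moreover, $\int_0^\infty q(u,x)\,dx=u$. Hence $\psi(w)=w/G+O(|w/G|^{2m+1})$ provided that

$$\sum_k(T_k^0)^i=G\int_0^\infty\cosh^{-2i}x\,dx,\qquad i=1,\dots,m. \tag{6.2}$$

For a large integer $G_0$, the points $x_k=(k-\frac12)/G_0$, $k\le G_0^2$, satisfy these equations with $G=G_0$, up to $O(1/G_0)$. Choose a point nearest to each of $1,\dots,m$. The Jacobian with respect to their $T_k^0$ is a multiple of a Vandermonde determinant and stays away from zero. By the inverse function theorem, a small displacement of these $m$ points makes Eq. (6.2) exact.

Repeating every eigenvalue the same number of times gives $G\to\infty$ with $n/G$ fixed. For $r'=r+1/G$, Eq. (2.6) then gives $D^2/r=O(gJ^{4m+3}/G^{4m+2})$, which tends to zero. ∎

For $m=2$, one can simply take all $T_k^0=2/3$. Such a barrier in a thick wire is already hidden for $\alpha>6/5$.

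## VII. Summary

In the range (2.5), the distance between a DMPK line with a defect and a homogeneous one is determined by the $L^2$ distance between their characteristics. A linear statistic is an asymptotically optimal test. A change of length cancels the linear term of the characteristics. The cubic term which remains limits the thick wire equivalence to $J\ll(rN^6)^{1/7}$, in the range of $r$ given in Corollary 1. It also fixes the exponent $4/3$ for the detection of a constriction.

We have not optimized the power of the logarithm in Eq. (2.5). We have not obtained the crossover function when $J$ is of order $g$ and $G$ is of order $g^{4/3}$. Equation (2.7) is also not claimed for $J$ comparable to $G$.

## Appendix: Derivation of the stochastic Burgers equation

Put $t_\pm=\tanh(u\pm x)$. Then $\coth2x=(1-t_+t_-)/(t_+-t_-)$ and $\partial_xq=\frac12(t_-^2-t_+^2)$. Therefore

$$\tfrac12\partial_x^2q+\coth2x\ \partial_xq=-\tfrac12(t_++t_-)(2-t_+^2-t_-^2)=-2q\,\partial_uq. \tag{A1}$$

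The contribution of $x_k$ to $A_j$ equals $\sinh2x_j/(\cosh2x_j-\cosh2x_k)$. With $Q_j=\cosh2u+\cosh2x_j$, we have

$$\sinh2x_j\ \partial_xq_j=-2\sinh2u\left[1-\frac{2\cosh2u}{Q_j}+\frac{\sinh^22u}{Q_j^2}\right].$$

Taking the divided difference, we find

$$\frac{\sinh2x_j\,\partial_xq_j-\sinh2x_k\,\partial_xq_k}{Q_j-Q_k}=-\partial_u\frac{\sinh^22u}{Q_jQ_k}=-\partial_u(q_jq_k). \tag{A2}$$

By Itô's formula, the drift of $H$ is thus

$$-\frac2\beta\sum_kq_k\partial_uq_k-\sum_{j<k}\partial_u(q_jq_k)=-H\partial_uH-\gamma\sum_kq_k\partial_uq_k,$$

which is Eq. (3.3).
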